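# A Short Proof of the Gaussian Chirp Ridge Theorem by Amplitude Clipping

Claude

*Autonomous unpublished manuscript*

*Abstract*—We give a short proof of Gribonval's ridge theorem. The theorem concerns a bounded, nonvanishing signal whose log-amplitude and phase have bounded third derivatives. At a time where the log-amplitude has a negative second derivative, it approximates the signal's Gaussian chirp coefficients by those of a single chirp atom. By clipping the amplitude, we reduce the error estimate to one pointwise inequality, valid on the whole real line. Under the original hypotheses and at every scale, we obtain the bound that the original proof yields, with its second term at least halved. The printed form of that bound contains two misprints. We prove the printed form at small scales, where it is applied, and show that it fails in general.

*Index Terms*—Approximation error, chirp atoms, clipping, matching pursuit, ridges, time–frequency analysis.

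## I. INTRODUCTION

Ridge methods read the local parameters of an oscillating signal from the maxima of a time–frequency transform [1], [2]. They are justified by comparing the signal, under the analyzing window, with a model whose transform is known. When the frequency varies quickly, natural models are the *chirp atoms*

$$g_{(s,u,\xi,c)}(t)=\frac1{\sqrt s}\,g\Big(\frac{t-u}{s}\Big)\exp\Big[i\Big(\xi(t-u)+\frac c2(t-u)^2\Big)\Big] \tag{1}$$

studied by Mann and Haykin [3].

Bultan [4] used these atoms in the matching pursuit of Mallat and Zhang [5]. Gribonval [6] then obtained a fast pursuit from a *ridge theorem*, which approximates the signal locally by one Gaussian chirp atom with an explicit error. His proof, the only one we know of, writes the signal as this atom times the exponential of a Taylor remainder. That exponential is controlled only by a factor of the form $e^{k|t|^3}$, which is not integrable against a Gaussian. The error integral is therefore split at a variable radius. The inner part is handled by a power series estimate, the outer part by reassembling the amplitude from its Taylor expansion, and the radius is chosen at the end.

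Shorter arguments exist for related models. Daubechies, Lu, and Wu [7], Cai *et al.* [8], and Chui *et al.* [9, Lemma 1] bound the difference between signal and model at every time, and integrate that bound against the window. Their local models have constant amplitude, so only the phase is exponentiated and $|e^{i\alpha}-e^{i\beta}|\le|\alpha-\beta|$ suffices. Their errors contain an amplitude term of first order in the scale, so they do not give the third-order estimate of [6].

In this work, we make that direct approach apply to the ridge theorem. The complex exponential is Lipschitz on every left half-plane. The logarithm of the model atom stays in such a half-plane, and so does the logarithm of the signal once its amplitude is *clipped*. Truncation by height is a classical device, familiar from the Marcinkiewicz interpolation theorem, and the Lipschitz property is elementary. Our contribution is their use here. The model atom and the shape of the main bound are due to [6].

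Section II fixes the notation. Section III states the theorem and compares it with the published bound, and Section IV comments on the method. The complete proof is in Appendix A. Appendix B deals only with the misprints and is not needed for the theorem.

## II. GAUSSIAN CHIRP ATOMS AND SIGNAL MODEL

In (1), we take $g(t)=\pi^{-1/4}e^{-t^2/2}$, $s>0$, and $u,\xi,c\in\mathbb R$. We write $\langle x,y\rangle=\int_{\mathbb R}x(t)\overline{y(t)}\,dt$ and $y_+=\max(y,0)$.

The signal, which in [6] is the residual $R^{m-1}x$ of a pursuit, is

$$x(t)=a(t)e^{i\phi(t)},\qquad a(t)=e^{-b(t)},$$

where $b$ and $\phi$ are real and three times differentiable on $\mathbb R$. We set $K=\|b'''\|_\infty+\|\phi'''\|_\infty$. For a scale $s$ and a time $u$ with $b''(u)>0$, we use the dimensionless quantities

$$\kappa=Ks^3,\qquad \lambda=s\|b'''\|_\infty^{1/3},\qquad \rho=\frac{\|a\|_\infty}{a(u)},\qquad C=\frac{(b''(u))^{1/4}s^{1/2}}{\pi^{1/2}}. \tag{2}$$

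Note that $\lambda\le\kappa^{1/3}$ and $\rho\ge1$. The increasing function $y\mapsto ye^{-1/(2y^2)}$, $y>0$, is given the value $0$ at $y=0$.

## III. RIDGE THEOREM

### A. Local Approximation by a Gaussian Chirp

*Theorem 1:* Assume that $\|a\|_\infty$, $\|b'''\|_\infty$, and $\|\phi'''\|_\infty$ are finite and that $b''(u)>0$. Then, for all $s>0$ and $\xi,c\in\mathbb R$,

$$\langle x,g_{(s,u,\xi,c)}\rangle=Ae^{i\Phi}\big(\langle g_{\gamma^+},g_{(s,u,\xi,c)}\rangle+\epsilon\big), \tag{3}$$

where, with all derivatives evaluated at $u$,

$$A=\frac{a(u)}{(b''/\pi)^{1/4}}\exp\Big[\frac{(b')^2}{2b''}\Big], \tag{4}$$

$$\Phi=\phi(u)-\phi'\frac{b'}{b''}+\frac{\phi''}{2}\Big(\frac{b'}{b''}\Big)^2, \tag{5}$$

$$\gamma^+=\Big(\frac1{\sqrt{b''}},\;u-\frac{b'}{b''},\;\phi'-\phi''\frac{b'}{b''},\;\phi''\Big). \tag{6}$$

The error $\epsilon=\epsilon(s,u,\xi,c)$ satisfies both

$$|\epsilon|\le C\Big(\frac23e^{1/6}\kappa+2\rho\lambda e^{-1/(2\lambda^2)}\Big) \tag{7}$$

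and

$$|\epsilon|\le\frac23\,C\rho\kappa. \tag{8}$$

### B. Comparison with the Published Bound

The hypotheses and (3)–(6) are those of [6, Theorem 1]. The argument in [6, Appendix A] establishes

$$|\epsilon|\le C\Big(\frac23e^{1/6}\kappa+4\rho\,\kappa^{1/3}\exp\big[-\tfrac12\kappa^{-2/3}\big]\Big). \tag{9}$$

Since $\lambda\le\kappa^{1/3}$, *inequality (7) implies (9) at every scale*. It also replaces the constant $4$ by $2$ and makes the second term independent of the phase.

The formula printed as [6, eq. (11)] is, however,

$$|\epsilon|\le C\Big(\frac{\sigma_3^3}{6}e^{1/6}\kappa+4\rho\,\kappa^{1/3}\exp\big[-\tfrac12\kappa^{2/3}\big]\Big), \tag{10}$$

with $\sigma_3^3=\int|t|^3g(t)\,dt=4\pi^{-1/4}$. It differs from (9) in two places.

1) The last step in [6] substitutes $\eta=\kappa^{-1/3}$ into $e^{-\eta^2/2}$. This gives $\kappa^{-2/3}$ in the exponent, not $\kappa^{2/3}$.

2) The moment that arises in that proof is $\int|t|^3e^{-t^2/2}dt=4$. The normalization $\pi^{-1/4}$ is already included in $C$.

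The next proposition, proved in Appendix B, shows that (9) is the appropriate reading.

*Proposition 1:* Consider signals satisfying the hypotheses of Theorem 1.

(i) The printed bound (10) holds whenever $\kappa\le2\sqrt2$.

(ii) It fails for some finite-energy signals with large $\kappa$.

(iii) If only its exponent is corrected, it fails for some finite-energy signals with small $\kappa$.

The conditions under which the theorem is applied in [6, eqs. (12), (14)] amount to $\kappa\ll1$, so those applications are unaffected.

## IV. COMMENTS

The proof in Appendix A estimates the difference between signal and model only once, in (13). That inequality is linear in the Taylor remainder and holds at all times. It replaces the two separate estimates of the error integral in [6]. We still use a Taylor expansion and, for (7), the classical Gaussian tail bound, which is the second term of (7). The tail bound is applied only to the real overshoot $(a-H)_+$ of the amplitude above the clipping level $H$. For (8), and hence for the printed bound when $\kappa\le2\sqrt2$, there is no overshoot and no tail bound is needed.

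Inequality (13) does not involve the analyzing window. Suppose that the analyzing atom is built from any integrable window $w$ with a finite third absolute moment, while $g_{\gamma^+}$ remains Gaussian. The proof of (8) then gives (3) with

$$|\epsilon|\le\frac{\rho\kappa}{6}\Big(\frac{b''(u)}{\pi}\Big)^{1/4}s^{1/2}\int|\tau|^3|w(\tau)|\,d\tau .$$

For the Gaussian window, the constant $2/3$ in (8) cannot be lowered, as the last example in Appendix B shows.

## V. CONCLUSION

The model atom of the ridge theorem is the exponential of the quadratic Taylor polynomial of $\log x$. After the amplitude is clipped, the Lipschitz property of the exponential transfers the Taylor estimate from $\log x$ to $x$. Integrating against the window gives the theorem, in its corrected form and under its original hypotheses, with a smaller second error term.

## APPENDIX A
## PROOF OF THEOREM 1

First and second derivatives of $b$ and $\phi$ are evaluated at $u$. Write $x=e^f$ with $f=-b+i\phi$, and let $q$ be the second-order Taylor polynomial of $f$ at $u$. Taylor's inequality, applied to $b$ and to $\phi$, gives at $t=u+s\tau$

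$$|f(t)-q(t)|\le\frac{\kappa|\tau|^3}{6},\qquad \Re\big(f(t)-q(t)\big)\le\frac{|\lambda\tau|^3}{6}. \tag{11}$$

*The atom.* Put $v=u-b'/b''$ and $P=a(u)e^{(b')^2/(2b'')}$. Expanding the quadratic $q$ about $v$ gives

$$q(t)=\log P+i\Phi+i\Big(\phi'-\phi''\frac{b'}{b''}\Big)(t-v)+\frac{-b''+i\phi''}{2}(t-v)^2. \tag{12}$$

Hence $e^q=Ae^{i\Phi}g_{\gamma^+}$ and $|e^q|\le P$. Thus (3) holds with

$$\epsilon=\frac{\langle x-e^q,\;g_{(s,u,\xi,c)}\rangle}{Ae^{i\Phi}}.$$

*Clipping.* For $H\ge P$, let $f_H=\min(\Re f,\log H)+i\phi$, so that $e^{f_H}=\min(a,H)e^{i\phi}$. Both $f_H$ and $q$ take their values in the half-plane $\Re z\le\log H$. On this convex set the exponential has derivative bounded by $H$, so it is $H$-Lipschitz. Also $|f_H-q|\le|f-q|$, because clipping can only bring $\Re f$ closer to $\Re q$. Therefore, on all of $\mathbb R$,

$$|x-e^q|\le|e^{f_H}-e^q|+|x-e^{f_H}|\le H|f-q|+(a-H)_+. \tag{13}$$

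*Integration.* With $t=u+s\tau$, we have $A^{-1}|g_{(s,u,\xi,c)}(t)|\,dt=(C/P)e^{-\tau^2/2}d\tau$. Since $\int|\tau|^3e^{-\tau^2/2}d\tau=4$, (11) and (13) yield

$$|\epsilon|\le\frac CP\Big(\frac23H\kappa+\int\big(a(u+s\tau)-H\big)_+e^{-\tau^2/2}d\tau\Big). \tag{14}$$

We have $a\le\rho\,a(u)\le\rho P$ everywhere. For $H=\rho P$ the integral in (14) therefore vanishes, which gives (8).

Now take $H=e^{1/6}P$. By (11), $a(u+s\tau)\le Pe^{|\lambda\tau|^3/6}$, so the integrand vanishes unless $|\lambda\tau|>1$. The integral is thus at most

$$\rho P\int_{|\lambda\tau|>1}|\lambda\tau|\,e^{-\tau^2/2}d\tau=2\rho P\lambda e^{-1/(2\lambda^2)},$$

which gives (7). ∎

## APPENDIX B
## PROOF OF PROPOSITION 1

*(i)* If $\kappa\le2\sqrt2$, then $\kappa^{2/3}\exp[\kappa^{2/3}/2]\le2e<6$. The right-hand side of (8) is then at most the second term of (10).

In both counterexamples, we take $(s,u,\xi,c)=(1,0,0,0)$, $\phi=0$, and $b(0)=b'(0)=0$. Then $P=1$, $\Phi=0$, and

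$$\frac\epsilon C=\int\big(e^{-b(t)}-e^{-b''(0)t^2/2}\big)e^{-t^2/2}dt. \tag{15}$$

*(ii)* For $n\ge1$, let $b(t)=t^2+n(\cos t-\cos2t)$. Then $b''(0)=3n+2>0$ and $a(t)\le e^{2n-t^2}$, so $x$ has finite energy and $\rho\le e^{2n}$. From $b'''(t)=n(\sin t-8\sin2t)$, we get $n\le\kappa\le9n$.

For $t=\pi+h$, we have

$$\cos t-\cos2t=-\cos h-\cos2h\le-2+\tfrac52h^2.$$

Restricting the positive term of (15) to $|h|\le n^{-1/2}$ therefore gives

$$\epsilon/C\ge c_0\,n^{-1/2}e^{2n}-\sqrt{2\pi},$$

where $c_0>0$ does not depend on $n$. On the other hand, the right-hand side of (10), divided by $C$, is at most

$$9n+4(9n)^{1/3}\exp\big[2n-\tfrac12n^{2/3}\big]=o\big(n^{-1/2}e^{2n}\big).$$

Hence (10) fails for large $n$.

*(iii)* For $\delta>0$, let

$$b(t)=\delta\Big(\frac{t^2}{2}+r_\delta(t)\Big),\qquad r_\delta(t)=\frac12\int_0^t(t-y)^2\tanh(y/\delta)\,dy.$$

The function $r_\delta$ is smooth and even, with $r_\delta'''(t)=\tanh(t/\delta)$. It satisfies $0\le r_\delta(t)\le|t|^3/6$, and $r_\delta(t)\to|t|^3/6$ as $\delta\to0$. Thus $x$ has finite energy, $b''(0)=\kappa=\delta$, and $\rho=1$. By (15) and dominated convergence,

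$$\frac{|\epsilon|}{C\kappa}=\int\frac{1-e^{-\delta r_\delta(t)}}{\delta}\,e^{-(1+\delta)t^2/2}dt\;\longrightarrow\;\int\frac{|t|^3}{6}e^{-t^2/2}dt=\frac23 .$$

This shows that the constant in (8) is optimal. If only the exponent of (10) is corrected, its right-hand side divided by $C\kappa$ tends to $\frac23e^{1/6}\pi^{-1/4}<\frac23$. That bound therefore fails for small $\delta$. ∎
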